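# Well-Tempered Metadynamics Can Diverge below a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

The convergence theory of well-tempered metadynamics places three design constraints on the hills and assumes that the driving bias, the bias minus its average, stays bounded. This Letter shows how far that assumption can be removed, for $d$ periodic collective variables and samplers obeying stated relaxation and continuity conditions. With Gaussian hills there is a continuous free energy, with every order of Hölder smoothness below $(d-1)/2$, whose driving bias is almost surely unbounded for all hill heights, widths, and tempering parameters. The exponent is sharp. Above it, the free energy estimate after $n$ hills converges uniformly, tracking a spherical Fourier partial sum of radius proportional to $\sqrt{\ln\ln n}$. This converse holds almost surely for samplers with global moves, and for other samplers under a condition weaker than boundedness. For general hills no amount of smoothness suffices. Every nonconstant smooth free energy admits smooth hills, arbitrarily close to Gaussian and obeying all three constraints, that make the driving bias almost surely unbounded.

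---

Metadynamics [1] computes a free energy surface along a few collective variables (CVs) by placing a small repulsive hill wherever a simulation has been. In the well-tempered form (WTMetaD) the hills shrink as the bias accumulates, and a multiple of the bias serves as the free energy estimate [2]. Barrier heights are read off from point values of that estimate, and its gradient drives the dynamics. Uniform convergence is therefore the property one wants.

Dama, Parrinello, and Voth [3] gave the standard convergence argument. It requires hills that add bias, admit a flat mixture, and are positive semidefinite. It also assumes that the driving bias stays in a bounded compact set. Fort *et al.* [4] dispensed with such an assumption for a discrete CV and a sampler with global moves. For one periodic CV and Gaussian hills, Badanin and Rogacheva studied the averaged differential equation of Ref. [3]. Their first preprint states uniform convergence for every continuous free energy (Theorem 1.1 of Ref. [5]). Their second proves $L^1$ convergence for continuous free energies, uniform convergence for $C^1$ free energies, and convergence of forces for $C^2$ free energies [6].

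These results leave open whether the bias can be unbounded when the hills satisfy every constraint, and whether a loss of derivatives is real. This Letter answers both questions for the stochastic algorithm itself. For Gaussian hills the critical loss is $(d-1)/2$ derivatives. For $d=1$ any Hölder exponent suffices but continuity does not, so the statement in Ref. [5] is too strong.

The argument has three steps. The bias follows a convex gradient descent, Gaussian hills turn that descent into an almost sharp frequency cutoff, and the cutoff focuses faint ripples in the free energy into tall spikes. Viewing kernel gradient descent as a spectral filter is standard in learning theory [7], and Dickson [8] discussed how Gaussian hills attenuate high frequencies. The cutoff equations resemble those of maximum entropy approximation [9,10]. The linear prototypes are classical: the divergent Fourier series of du Bois-Reymond and Fejér [11], and the exponent $(d-1)/2$ for spherical sums [12]. The main difficulty here is that an unbounded spike lies outside the linear regime.

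Let the CV space be $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with $ds$ normalized to total mass 1. Fix the temperature $T$ and a continuous free energy $F$, shifted to have mean zero. Starting from $V_0=0$, WTMetaD iterates

$$V_{n+1}(s)=V_n(s)+G(s,s_{n+1})\,e^{-V_n(s_{n+1})/\Delta T}.\tag{1}$$

A tilde denotes subtraction of the mean. The driving bias is $\tilde V_n$, and the free energy estimate is $F_n=-(1+T/\Delta T)\tilde V_n$.

Call $G$ *admissible* if it is smooth, symmetric, positive, and strictly positive definite, and $\int G(s,s')ds'$ is a constant $\lambda_0$. Such hills satisfy all three constraints of Ref. [3]. The main example is the periodic sum of Gaussians proportional to $e^{-|s-s'|^2/\delta^2}$,

$$G(s,s')=\sum_{k\in\mathbb Z^d}\lambda_ke^{ik\cdot(s-s')},\qquad\lambda_k=\lambda_0e^{-\delta^2|k|^2/4}.\tag{2}$$

The samples are $s_n=s(x_n)$, where the full system state $x_{n+1}$ is drawn from a Markov kernel $P_{V_n}(x_n,\cdot)$. Each $P_V$ has an invariant law $\pi_V$ whose CV marginal is proportional to $e^{-(F+V)/T}$. Throughout, a *sampler* is such a family that satisfies, in total variation and for some constants $C$ and $q$,

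$$\begin{aligned}\sup_x\|P_V(x,\cdot)-P_W(x,\cdot)\|&\le C\|V-W\|_{C^q},\\ \Theta(V):=\sup_x\sum_{m\ge0}\|P_V^m(x,\cdot)-\pi_V\|&\le\exp[C(1+\|\tilde V\|_{C^q})^q].\end{aligned}\tag{3}$$

Examples are exact sampling, random walk Metropolis on a torus with a bounded potential, and overdamped Langevin dynamics on a torus with a $C^1$ potential and smooth CVs. No separation of time scales is assumed. A sampler has *global moves* if $P_V(x,\cdot)\ge c(1+\|V\|_{C^1})^{-q}\pi_V$ for some $c>0$. This holds for exact sampling, and for Metropolis with a symmetric proposal density bounded below.

Call a run *regular* if $\max_se^{-V_n(s)/\Delta T}\le n^{-1+o(1)}$ and $\Theta(V_n)\le n^{o(1)}$. We show below that every run with bounded driving bias is regular, and that global moves make almost every run regular.

Let $S_K$ be the Fourier projection onto $|k|\le K$. For $r>0$, the Hölder–Zygmund class $\mathcal C^r$ consists of the functions within uniform distance $O(K^{-r})$ of the range of $S_K$. For noninteger $r$ it is the usual Hölder class. Put

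$$\nu=\frac{d-1}2,\qquad K(n)=\frac2\delta\sqrt{\ln\ln n}.$$

**Theorem 1.** *There are free energies with the following properties. Each conclusion holds almost surely, for all Gaussian hills (2), every $\Delta T$, and every sampler.*

*(a) For $d\ge1$, there is a continuous $F$, lying in $\mathcal C^r$ whenever $0<r<\nu$, with $\sup_n\|\tilde V_n\|_\infty=\infty$. Up to a constant, $F$ can be taken uniformly as close as desired to any smooth function.*

*(b) For $d\ge2$ and any $M>0$, there is an $F\in\mathcal C^\nu$ with $\limsup_n\operatorname{osc}(F_n-F)\ge MT$, where $\operatorname{osc}=\max-\min$.*

*(c) For $d\ge2$, there is an $F$, lying in $\mathcal C^r$ for every $r<\nu+1$, with $\sup_n\|\nabla V_n\|_\infty=\infty$.*

**Theorem 2.** *Use Gaussian hills, let $F\in\mathcal C^r$ with $r>\nu$, and write $K=K(n)$. If $d\ge2$, then on almost every regular run, for all integers $0\le j<r$ and all $\theta<\min(1/2,r-\nu)$,*

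$$\|F_n-S_KF\|_{C^j}=O(K^{j+\nu-r-\theta}),\qquad\|F_n-F\|_{C^j}=O(K^{j+\nu-r}).\tag{4}$$

*For $j=0$, some $F\in\mathcal C^r$ attains the second rate along a subsequence. If $d=1$, the two bounds are $O(K^{j-r})$ and $O(K^{j-r}\ln K)$.*

With global moves and $d\ge2$, uniform convergence therefore holds throughout $\mathcal C^r$ exactly when $r>(d-1)/2$. The worst-case error then has order $(\ln\ln n)^{-(r-\nu)/2}$. The corresponding threshold for forces is $(d+1)/2$.

To see the descent structure, let $G$ be admissible and let $H$ be the reproducing kernel Hilbert space of $G-\lambda_0$. Its elements have mean zero, and $h(s)=\langle h,g_s\rangle_H$ with $g_s=G(\cdot,s)-\lambda_0$. For Gaussian hills, $\|h\|_H^2=\sum_{k\ne0}|\hat h_k|^2/\lambda_k$. Define

$$f=F/T,\qquad h_n=-F_n/T,\qquad D(h)=\ln\int e^{-f-h},\qquad u_n=f+h_n+D(h_n).$$

Then $e^{-u_n}$ is the tempering-reweighted density of Ref. [3], and $D(h_n)\ge0$ is the relative entropy of the uniform law with respect to it. The driving bias is bounded exactly when $u_n$ is. Since $u_n$ vanishes somewhere, $T\|u_n\|_\infty\le\operatorname{osc}(F_n-F)$.

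Let $\Phi(x)=e^{-x}-1+x$ and $\phi=\Phi'$, so that $D(h_n)=\int\Phi(u_n)$. A *truncation at level $M$* is a smooth function $\Psi$ that equals $\Phi$ on $[-M,M]$ and satisfies $\mu\le\Psi''\le1/\mu$ for some $\mu\in(0,1)$. Write $\psi=\Psi'$. All the probability theory is contained in the next lemma, which is proved near the end of the Letter.

**Lemma 1.** *For admissible hills, almost every regular run has a finite constant $C$ such that, for all large $n$ and all $w\in\mathbb R+H$,*

$$\|h_n\|_H^2\le C\ln n,\qquad\|\nabla D(h_n)\|_H^2\le C/\ln n,\tag{5}$$

$$\int\Phi(u_n)\le\int\Phi(f+w)+C\,\frac{1+\|\tilde w\|_H^2}{\ln n}.\tag{6}$$

*If $\|u_n\|_\infty\le M$ for all large $n$, then (6) also holds with $\Phi$ replaced by any truncation at a level $M'\ge M$, uniformly in the truncation.*

For Gaussian hills these bounds produce a cutoff. With $K=K(n)$ we have $\lambda_k\ln n=\lambda_0e^{-\delta^2(|k|^2-K^2)/4}$. Let $S_\pm$ project onto $|k|^2\le K^2\pm\ln^2K$, and call a quantity *negligible* if it decays faster than every power of $K$. The Fourier coefficients of $\nabla D(h_n)$ are $\lambda_k$ times those of $\phi(u_n)$, which has mean zero. Hence (5) shows that, for every $j$,

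$$\|(1-S_+)h_n\|_{C^j}\quad\text{and}\quad\|S_-\phi(u_n)\|_2\quad\text{are negligible}.\tag{7}$$

Moreover, when $w=S_-w$, the last term of (6) is a negligible multiple of $1+\|w\|_2^2$.

Thus the bias has no high frequencies, and the reweighted density is flat at low frequencies. Any real function $U$ that nearly shares these properties must be close to $u_n$. Given a truncation, measure its defect by

$$E_K(U,f)=\|(1-S_{K-1/2})(U-f)\|_2+\|S_{K+1/2}\psi(U)\|_2.$$

Adding a constant to $f$ does not change the defect.

**Lemma 2.** *Use Gaussian hills. On almost every run with $\|u_n\|_\infty\le M$ for all large $n$,*

$$\|(|U|-M')_+\|_2\le3\mu^{-2}\left[E_K(U,f)+(1+\|U\|_2)K^{-d}\right]\tag{8}$$

*for all large $K$, simultaneously for all real $U\in L^2$ and all truncations at levels $M'\ge M$.*

*Proof.* The run is regular. Since $K(n)\to\infty$ with vanishing increments, we can choose $n$ with $|K(n)-K|\le1/4$. Both radii of $S_\pm$ then lie within $1/2$ of $K$.

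Put $U'=f+S_{K-1/2}(U-f)$ and $E=E_K(U,f)$. Then $\|U-U'\|_2\le E$ and $\|S_{K+1/2}\psi(U')\|_2\le E/\mu$. By (7), the part of $u_n-U'$ above frequency $K+1/2$ is negligible. Write $X=\|u_n-U'\|_2$. Strong convexity and (6) give

$$\frac\mu2X^2\le\int\big[\Psi(u_n)-\Psi(U')-\psi(U')(u_n-U')\big]\le\frac{EX}\mu+\frac{\epsilon_K}\mu(1+\|U\|_2)^2,$$

where $\epsilon_K$ is negligible and independent of $U$ and $\Psi$. Solving for $X$ bounds $\|U-u_n\|_2$ by the right side of (8). Finally, $(|U|-M')_+\le|U-u_n|$. ∎

To prove divergence, it now suffices to build functions $U$ that violate (8). They are modulated waves, so consider first how $\psi$ acts on a single wave. For $Z\in\mathbb C$ there is a unique real offset $m(Z)$ for which the following Fourier series in $\vartheta$ has no constant term:

$$\psi\big(m(Z)+\operatorname{Re}Ze^{i\vartheta}\big)=\operatorname{Re}B(Z)e^{i\vartheta}+\sum_{|p|\ge2}N_p(Z)e^{ip\vartheta}.\tag{9}$$

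The offset is smooth by the implicit function theorem and 1-Lipschitz by monotonicity. Hence $B$ is Lipschitz. Rotation symmetry and integration by parts give

$$B(Z)=\beta(|Z|)Z,\qquad\beta(A)=\frac1\pi\int_0^{2\pi}\psi'\big(m(A)+A\cos\vartheta\big)\sin^2\vartheta\,d\vartheta\in[\mu,1/\mu].$$

The function $A\beta(A)$ increases strictly, because it is the derivative of the strictly convex function $A\mapsto\min_m\pi^{-1}\int_0^{2\pi}\Psi(m+A\cos\vartheta)d\vartheta$. So $B$ is a homeomorphism of $\mathbb C$.

Taylor expansion at $Z=0$ gives $\beta(A)=1+O(A^2)$ and shows that $m$ and $N_p$ vanish to second order. Consequently, on bounded sets and uniformly in $p$,

$$|\nabla^jm(Z)|+p^2|\nabla^jN_p(Z)|\le C|Z|^{2-j},\qquad j=0,1,2.\tag{10}$$

The case $d=1$ shows the mechanism. Fix a truncation at level $M$ and a tolerance $\eta<1$. Take Fejér's polynomial

$$\zeta(s)=(M+2)\sum_{k=1}^L\frac{e^{iks}}k\Big/\sum_{k=1}^L\frac1k.$$

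It satisfies $|\zeta|\le\zeta(0)=M+2$ and $\|\operatorname{Im}\zeta\|_\infty=O(1/\ln L)$. Approximate $B$ on $[-M-2,M+2]$ by a real polynomial $\Pi$ with $\Pi(0)=0$. If $\Pi$ is accurate enough and $L$ is then large enough, the function $Z=B^{-1}(\Pi(\zeta))$ satisfies $\|Z-\bar\zeta\|_\infty\le\eta$. For integers $K>L$ set

$$f_K=\operatorname{Re}(Z-\bar\zeta)e^{iKs},\qquad U=m(Z)+\operatorname{Re}Ze^{iKs}.$$

The ripple $f_K$ has size at most $\eta$.

We have $U-f_K=m(Z)+\operatorname{Re}\bar\zeta e^{iKs}$, and the last term has degree at most $K-1$. By (9), the first harmonic of $\psi(U)$ is $\operatorname{Re}\Pi(\zeta)e^{iKs}$, which has only frequencies $|k|\ge K+1$. The defect is therefore bounded by Fourier tails of the fixed functions $m(Z)$ and $N_p(Z)$. These are summable in $p$ by (10), so $E_K(U,f_K)\to0$ as $K\to\infty$. Meanwhile $U$ stays bounded. Since $|Z(0)|>M$, averaging over the fast phase shows that $\|(|U|-M)_+\|_2$ tends to a limit $2c>0$.

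Now start from any smooth $f_0$ and add one ripple at each level $M=j=1,2,\dots$, with constants $\mu_j$ and $c_j$. Choose the increasing frequencies $K_j$ so large that, for the sum built so far, the left side of (8) exceeds $c_j$ and the bracket is below $\mu_j^2c_j/12$. Require the tolerances of all later ripples to sum to less than $\mu_j^2c_j/12$, and all tolerances to have a small total. The limit $f$ is continuous and violates (8) for every $j$. This proves Theorem 1(a) for $d=1$.

For $d\ge2$, spherical ripples gain a power of $K$ by focusing on their center. The question is whether the nonlinearity can stop the focusing.

**Lemma 3.** *Let $d\ge2$. For $R\ge1$ and $K\ge4R$ there are real trigonometric polynomials $f_{K,R}$, with frequencies in $R<\big||k|-K\big|<2R$, such that*

$$\|f_{K,R}\|_\infty\le CR^{2d}K^{-\nu}.\tag{11}$$

*For each truncation at level $M$ there is a $c_M>0$ with the following property. Given $\varepsilon>0$, if $R$ is large enough and $K$ is then large enough, some $U$ with $\|U\|_2\le1$ satisfies*

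$$E_K(U,f_{K,R})\le\varepsilon(R/K)^{d/2},\qquad\|(|U|-M)_+\|_2\ge c_M(R/K)^{d/2}.\tag{12}$$

*Also, for some $c>0$ and all large $K$, the function $v=(1-S_K)f_{K,1}$ satisfies $v(0)\ge c$ and $\|\nabla v\|_\infty\ge cK$.*

The proof is in the Supplemental Material. It solves the nonlinear equation for the envelope of the wave exactly, by a Wiener–Hopf factorization. The resulting amplitude $A$ at scaled distance $t$ from the center obeys $A^2\beta(A)t^{d-1}=1$, so it grows without bound as $t\to0$ for every truncation.

To deduce Theorem 1(a) for $d\ge2$, apply Lemma 3 at each level $M=j$ with $\varepsilon=\mu_j^2c_j/6$. Set

$$f=f_0+\sum_jf_{K_j,R_j},\qquad K_j\ge\max(e^{R_j},e^{K_{j-1}}).$$

By (11), $f\in\mathcal C^r$ for all $r<\nu$, and $f$ is close to $f_0$ if $K_1$ is large. At frequency $K_j$, the earlier ripples do not contribute to the defect. The smooth part and the later ripples contribute $O(K_j^{-d})$, which is much smaller than $(R_j/K_j)^{d/2}$. So if each $K_j$ is chosen large enough, (12) contradicts (8) for every $j$.

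For Theorem 1(b), keep the level $M$ and the value of $R$ fixed in this construction. Then (11) gives $f\in\mathcal C^\nu$. Lemma 2 shows that almost surely $\|u_n\|_\infty>M$ infinitely often, as required.

Next consider the converse, Theorem 2. It uses the following bounds, valid for $d\ge2$ and every $\eta>0$:

$$\|S_Kg\|_\infty\le CK^\nu\|g\|_\infty,\qquad\|S_Kg\|_4\le C_\eta K^{(d-2)/4+\eta}\|g\|_\infty.\tag{13}$$

The first is the classical Lebesgue constant estimate, with $\ln K$ replacing $K^\nu$ when $d=1$ [11,12]. The second is derived from known Bochner–Riesz estimates in the Supplemental Material. Below, $K=K(n)$, and $\eta$ denotes an arbitrarily small exponent that may change between occurrences.

Choose $f_1$ of degree at most $K/2$ with $\|f-f_1\|_\infty=O(K^{-r})$. Taking $w=-f_1$ in (6) gives

$$\int\min(u_n^2,|u_n|)\le C\int\Phi(u_n)=CD(h_n)=O(K^{-2r}).$$

Let $N$ count the frequencies in the range of $S_+-S_-$. For $d\ge2$, an integer of size $K^2$ has $O(K^{d-2+\eta})$ representations as a sum of $d$ squares, so $N=O(K^{d-2+\eta})$. For $d=1$ and large $K$, $N\le2$. Put $z=(S_+-S_-)u_n$. Splitting $u_n$ according to whether $|u_n|\le1$ gives

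$$\|z\|_2\le C(K^{-r}+N^{1/2}K^{-2r})=O(K^{-r}).$$

Also $\|z\|_\infty\le N^{1/2}\|z\|_2$ and $\|z\|_4\le N^{1/4}\|z\|_2$.

Define $\|g\|_*=\|g\|_\infty+K^{d/4}\|g\|_4$ for $d\ge2$, and $\|g\|_*=\|g\|_\infty$ for $d=1$. The high frequency part of $u_n$ is

$$y=(1-S_-)u_n=(1-S_+)(f-f_1)+z+(1-S_+)h_n.$$

By (7), (13), and the bounds on $z$, we have $\|y\|_*\le K^{\nu-r+\eta}$, which tends to zero. Furthermore,

$$|g|\le|g_1||g_2|\quad\Longrightarrow\quad\|S_-g\|_*\le C\ln K\,\|g_1\|_*\|g_2\|_*.\tag{14}$$

For $d=1$ this is the Lebesgue constant estimate. For $d\ge2$ it follows from $\|S_-g\|_*\le CK^{d/2}\|g\|_2$ and Hölder's inequality.

On $[-1,1]$ we have $|\Phi(a)-\Phi(b)|\le C(|a|+|b|)|a-b|$. By (14), the map $w\mapsto S_-\Phi(y+w)$ is therefore a contraction of the ball $\|w\|_*\le K^{\nu-r+\eta}$. Its fixed point $w^\circ$ satisfies $\|w^\circ\|_*=O(K^{2(\nu-r)+\eta})$. Since $\phi(x)=x-\Phi(x)$, it also satisfies $S_-\phi(y+w^\circ)=0$.

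The difference $x=S_-u_n-w^\circ$ is negligible. Indeed, $[\phi(a+x)-\phi(a)]x\ge e^{-1}x^2/(1+|x|)$ whenever $|a|\le1$. Integrate this with $a=y+w^\circ$ and use $\|x\|_\infty\le CK^{d/2}\|x\|_2$ to obtain

$$\|x\|_2\le e\,(1+CK^{d/2}\|x\|_2)\,\|S_-\phi(u_n)\|_2.$$

The last factor is negligible by (7), so $x$ is too. Collecting terms gives

$$(S_KF-F_n)/T=z-(S_+-S_K)(f-f_1)+w^\circ-D(h_n)+x+(1-S_+)h_n.$$

The first two terms are uniformly $O(N^{1/2}K^{-r})$, and the others were bounded above. Bernstein's inequality now gives the first bound in (4) and its analog for $d=1$. The second follows by applying the Lebesgue constant estimate to the derivatives of $F$ of order $j$, which lie in $\mathcal C^{r-j}$.

For sharpness when $d\ge2$, take $K_{j+1}\ge e^{K_j}$ and $f=\sum_jK_j^{\nu-r}f_{K_j,1}\in\mathcal C^r$. When $|K(n)-K_j|\le1/4$ and $j$ is large, Lemma 3 gives $(f-S_{K(n)}f)(0)\ge\frac c2K_j^{\nu-r}$. This dominates the first error in (4), which completes Theorem 2.

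For Theorem 1(c), take instead $f=\sum_jjK_j^{-1}f_{K_j,1}$. It lies in $\mathcal C^r$ for all $r<\nu+1$, and $\|\nabla S_{K(n)}f\|_\infty$ is unbounded by Lemma 3. A run with bounded forces has bounded driving bias and is therefore regular. On almost every such run, (4) with $r$ near $\nu+1$ gives $\|F_n-S_{K(n)}F\|_{C^1}\to0$, a contradiction.

The design constraints of Ref. [3] allow many hills besides Gaussians. In that generality even $F(s)=\cos s$ is not safe.

**Theorem 3.** *Let $F$ be smooth and nonconstant. Every $C^\infty$ neighborhood of a Gaussian hill (2) contains an admissible hill for which $\sup_n\|\tilde V_n\|_\infty=\infty$ almost surely, for every $\Delta T$ and every sampler.*

*Proof.* We construct

$$G(s,s')=\lambda_0+\sum_j\sigma_j^2e_j(s)e_j(s'),$$

where $\sigma_j>0$, each $e_j$ is smooth and real with mean zero, and $f,e_1,e_2,\dots$ are linearly independent. Then $H$ consists of the sums $\sum_jz_j\sigma_je_j$, normed by the least possible $\|z\|_{\ell^2}$.

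For the initial terms, truncate the Fourier series (2) and perturb its sines and cosines slightly to obtain independence. Take all later $\sigma_j$ so small that $G$ is smooth, positive, and in the given neighborhood. Choose the later $e_j$ with odd $j$ to be dense among continuous functions of mean zero. This makes $G$ strictly positive definite.

At a later even step $j$, let $X=\operatorname{span}(1,f,e_1,\dots,e_{j-1})$. Choose $A\ge1$ so that, for every $x\in X$, both $\|x\|_\infty$ and the absolute coefficient of $f$ in $x$ are at most $A\|x\|_2$. Put $\epsilon=1/(10jA)$. Take a smooth spike $b\notin X$ of mean zero with $\|b\|_\infty\ge4j$ and $\|b\|_2\le\epsilon$, and set $e_j=f-b$. After choosing $\sigma_j$, choose a time $n_j\ge j$ and then restrict all later terms so that

$$\frac{1+\sigma_j^{-2}}{\ln n_j}\le\epsilon^2,\qquad\sqrt{\ln n_j}\sum_{k>j}\sigma_k\|e_k\|_\infty\le\epsilon.$$

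Suppose that $u_n$ is bounded, and let $j$ be large and even. The truncated form of (6) with $w=-e_j$ gives $\|u_{n_j}\|_2\le j\epsilon$. By (5), we can write $u_{n_j}=x-\tau b+y$, where $\tau$ is real, $\|y\|_\infty\le j\epsilon$, and $x\in X$ contains $f$ with coefficient $1+\tau$. Hence

$$\max(|1+\tau|,\|x\|_\infty)\le A(2j+|\tau|)\epsilon\le(2+|\tau|)/10.$$

This forces $1/2\le|\tau|\le4/3$. It follows that $\|u_{n_j}\|_\infty\ge2j-1$, a contradiction. ∎

It remains to supply the stochastic analysis, beginning with the two claims about regular runs. Let $A_n=\sum_{m<n}e^{-V_m(s_{m+1})/\Delta T}$. Since $A_n\min G\le V_n\le A_n\max G$, the increments of $A_n$ lie between two decaying exponentials of $A_n$. On every run, therefore, $A_n\asymp\ln n$ and $\|V_n\|_{C^j}=O(\ln n)$ for each $j$.

If $\tilde V_n$ is bounded, then $\exp(\int V_n/\Delta T)$ grows by at least a constant at each step, so $\max e^{-V_n/\Delta T}=O(1/n)$. Interpolation gives $\|\tilde V_n\|_{C^q}=O((\ln n)^{q/j})$ for every $j\ge q$. Taking $j>q^2$ and using (3) shows that the run is regular.

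With global moves, Doeblin's bound gives $\Theta(V_n)=O((\ln n)^q)$. The set $\{V_n\le\min V_n+1\}$ contains a ball of radius $c/\ln n$, so it is hit with conditional probability at least $c'(\ln n)^{-q-d}$. Each hit raises the nondecreasing quantity $e^{\min V_n/\Delta T}$ by at least a constant, because $\min G>0$. Lévy's conditional Borel–Cantelli lemma gives $n^{1-o(1)}$ hits by time $n$. Thus almost every run is regular.

*Proof of Lemma 1.* We use the Poisson equation method [13]. Define the $H\times\mathbb R$-valued update

$$\Gamma_n(x)=e^{-V_n(s(x))/\Delta T}(g_{s(x)},1).$$

The operator $Q_V=\sum_{m\ge0}(P_V^m-\pi_V)$ has norm at most $\Theta(V)$ on bounded functions. The relations $(1-P_V)Q_V=Q_V(1-P_V)=1-\pi_V$ and $\pi_VQ_V=Q_V\pi_V=0$ imply

$$Q_V-Q_W=Q_V(P_V-P_W)Q_W-\pi_V(P_V-P_W)Q_W^2.$$

Write $P_n=P_{V_n}$ and $\hat\Gamma_n=Q_{V_n}\Gamma_n$. On a regular run, this identity and (3) give

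$$\|\hat\Gamma_n\|_\infty\le n^{-1+o(1)},\qquad\|P_{n+1}\hat\Gamma_{n+1}-P_n\hat\Gamma_n\|_\infty\le n^{-2+o(1)}.$$

The sampling error $\Gamma_n(x_{n+1})-\pi_{V_n}\Gamma_n$ equals

$$\big[\hat\Gamma_n(x_{n+1})-P_n\hat\Gamma_n(x_n)\big]+\big[P_n\hat\Gamma_n(x_n)-P_{n+1}\hat\Gamma_{n+1}(x_{n+1})\big]+(P_{n+1}\hat\Gamma_{n+1}-P_n\hat\Gamma_n)(x_{n+1}).$$

The first term is a martingale difference. Multiply it by $n^{1/3}$ and by the predictable indicator of $\|\hat\Gamma_n\|_\infty\le n^{-0.9}$. The resulting series is bounded in $L^2$ and converges almost surely. The second term telescopes, and the third is summable. Summation by parts therefore shows that, on almost every regular run, the tail sums of the sampling errors are $O(n^{-1/3})$.

Put $\alpha=1/T+1/\Delta T$ and $\gamma_n=\alpha\,\pi_{V_n}(e^{-V_n/\Delta T})\le n^{-1+o(1)}$. Note that $h_n=\alpha\tilde V_n$ and $\nabla D(h_n)=-\int g_se^{-u_n(s)}ds$. Adding $\alpha$ times the tail sum of the first component to $h_n$ gives a sequence $y_n=h_n+O(n^{-1/3})$ in $H$ with

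$$y_{n+1}=y_n-\gamma_n\nabla D(h_n).\tag{15}$$

The second component gives $\sum_{m<n}\gamma_m=\alpha A_n+O(1)\asymp\ln n$.

Let $\kappa=\max_s\|g_s\|_H$. Then $\|\nabla D\|_H\le\kappa$, and the Hessian of $D$ is a covariance lying between $0$ and $\kappa^2$. A gradient step of size $\gamma\le\kappa^{-2}$ thus lowers $D$ by at least $\gamma\|\nabla D\|_H^2/2$ and does not increase $\|\nabla D\|_H$. For large $n$, Eq. (15) differs from such a step at $y_n$ by $O(n^{-5/4})$. Since $D\ge0$, we obtain $\sum_m\gamma_m\|\nabla D(h_m)\|_H^2<\infty$ and, for $1\le m\le n$,

$$D(h_n)\le D(h_m)+Cm^{-1/4},\qquad\|\nabla D(h_n)\|_H\le\|\nabla D(h_m)\|_H+Cm^{-1/4}.\tag{16}$$

The Cauchy–Schwarz inequality applied to the sum of (15) gives the first bound in (5). Squaring the second inequality in (16) and averaging with weights $\gamma_m$ gives the other.

Finally, expand $\|y_{m+1}-\tilde w\|_H^2$ using (15) and sum from any fixed $n_0$. This gives

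$$\sum_{m=n_0}^{n-1}\gamma_m\langle\nabla D(h_m),h_m-\tilde w\rangle_H\le C(1+\|\tilde w\|_H^2).$$

Let $\Psi$ be either $\Phi$ or a truncation whose level bounds $\|u_m\|_\infty$ for all $m\ge n_0$. Convexity gives

$$D(h_m)-\int\Psi(f+w)\le\int\phi(u_m)(u_m-f-w)=\langle\nabla D(h_m),h_m-\tilde w\rangle_H.$$

Averaging with weights $\gamma_m$ and using (16) proves (6) in both forms. ∎

After a change of time, the averaged equation of Refs. [3,5,6] is the exact gradient flow of $D$. The same proof, with integrals for sums, gives (5) and (6) with the flow time in place of $\ln n$. All three theorems therefore also hold for that equation started from zero bias. In particular, the divergence is not caused by sampling noise.

These results are consistent with the conditional theorem of Ref. [3], and they show that its boundedness assumption does not follow from its other hypotheses. For general hills no smoothness condition on the free energy can replace it, and for Gaussian hills the critical smoothness grows with the number of CVs. Theorems 1 and 3 hold for every sampler satisfying (3). For samplers without global moves, Theorem 2 remains conditional on regularity of the run. The Gaussian counterexamples also act on very long time scales, since frequency $K$ is reached only when $\ln\ln n$ is about $\delta^2K^2/4$. They limit what an asymptotic theory can guarantee and do not predict spikes in simulations of practical length.

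[1] A. Laio and M. Parrinello, Proc. Natl. Acad. Sci. U.S.A. **99**, 12562 (2002).

[2] A. Barducci, G. Bussi, and M. Parrinello, Phys. Rev. Lett. **100**, 020603 (2008).

[3] J. F. Dama, M. Parrinello, and G. A. Voth, Phys. Rev. Lett. **112**, 240602 (2014).

[4] G. Fort, B. Jourdain, T. Lelièvre, and G. Stoltz, arXiv:1610.09194.

[5] A. Badanin and O. Rogacheva, arXiv:2609.01934.

[6] A. Badanin and O. Rogacheva, arXiv:2611.36619, Theorem 1.2.

[7] Y. Yao, L. Rosasco, and A. Caponnetto, Constr. Approx. **26**, 289 (2007).

[8] B. M. Dickson, arXiv:1511.00558.

[9] A. R. Barron and C.-H. Sheu, Ann. Stat. **19**, 1347 (1991).

[10] J. M. Borwein and A. S. Lewis, SIAM J. Optim. **1**, 191 (1991).

[11] A. Zygmund, *Trigonometric Series* (Cambridge University Press, 1959).

[12] Sh. A. Alimov, V. A. Il'in, and E. M. Nikishin, Russ. Math. Surv. **31**(6), 29 (1976); E. R. Liflyand, Online J. Anal. Comb. **1** (2006).

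[13] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations* (Springer, 1990).

[14] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Chaps. VIII and IX.

[15] L. Carleson and P. Sjölin, Stud. Math. **44**, 287 (1972).

[16] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces* (Princeton University Press, 1971), Chap. VII.

[17] C. D. Sogge, J. Funct. Anal. **77**, 123 (1988).

## Supplemental Material

*The ripples of Lemma 3.* Let $d\ge2$ and define the radial wave

$$Y_\omega(\rho)=\rho^{-\nu}(\pi\omega\rho/2)^{1/2}J_{\nu-1/2}(\omega\rho)=\omega^\nu Y_1(\omega\rho).$$

We use standard facts about Bessel functions [14]. The Fourier transform of $Y_\omega(|x|)$ is supported on the sphere of radius $\omega$. The function $Y_1$ is smooth, with $Y_1(0)>0$. For $z\ge1$,

$$z^\nu Y_1(z)=\operatorname{Re}\big[e^{i(z-\pi\nu/2)}(1+\Omega(z))\big],\qquad\Omega^{(j)}(z)=O(z^{-1-j}).\tag{S1}$$

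An *envelope* is a function $g(t)=\int\hat g(\xi)e^{i\xi t}d\xi$ with $\hat g$ real, smooth, and compactly supported. Let $0<\sigma\le1$, with $|\xi|\le K\sigma/2$ on that support. Define $W_\sigma[g]$ as the periodization over $2\pi\mathbb Z^d$ of

$$x\mapsto\int\hat g(\xi)\,Y_{K+\xi/\sigma}(|x|)\,d\xi.\tag{S2}$$

By Poisson summation, it is a real trigonometric polynomial whose frequencies satisfy $\sigma(|k|-K)\in\operatorname{supp}\hat g$. For $|x|\ge1$, integration by parts in $\xi$ using (S1) bounds (S2) by $C_g(\sigma/|x|)^{d+1}$.

On $[-\pi,\pi]^d$ put $\rho=|s|$ and $\vartheta=K\rho-\pi\nu/2$. Fix a smooth cutoff $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. The decay just proved and (S1) give

$$W_\sigma[g]=\chi(\rho)\rho^{-\nu}\operatorname{Re}\big[g(\rho/\sigma)e^{i\vartheta}\big]+r_1+r_2,\tag{S3}$$

where $|r_1|\le C_g\chi(\rho)\rho^{-\nu}(1+K\rho)^{-1}$ and $\|r_2\|_\infty\le C_g\sigma$. In particular, $\|r_1\|_2\le C_gK^{-1/2}$.

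Fix an envelope $g_+$ with $\hat g_+\ge0$ supported in $(1,2)$ and $g_+(0)=1$. Fix another, $g_-$, with $\hat g_-$ supported in $(-2,-1)$, such that all moments of $\hat g_++\hat g_-$ of order less than $d$ vanish. Set

$$\ell=R/K,\qquad f_{K,R}=\ell^\nu W_{1/R}[g_++g_-],\qquad v=\ell^\nu W_{1/R}[g_+]=(1-S_K)f_{K,R}.$$

All derivatives of $Y_1$ are $O((1+z)^{-\nu})$. For $\rho\le1\le\omega$ this gives $|\partial_\omega^dY_\omega(\rho)|\le C(\rho+1/\omega)^{d-\nu}\le C'$. Taylor's formula and the vanishing moments then bound (S2) by $CR^d$ on $|x|\le1$. Together with the decay for $|x|\ge1$, this proves (11).

For $R=1$, Eq. (S2) gives $v(0)\to Y_1(0)$, while (S3) gives $|v(s)|\le C(K\rho)^{-\nu}$. So $v$ loses half its value within distance $O(1/K)$ of the origin. This proves the last assertion of Lemma 3.

*The nonlinear envelope.* Fix a truncation at level $M$. Since $A^2\beta(A)$ increases from 0 to $\infty$, we can define $A(t)$ for real $t\ne0$ by

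$$A^2\beta(A)=|t|^{-2\nu}.$$

The function $L(t)=\ln\beta(A(t))$ is even, bounded, and $O(|t|^{-2\nu})$ at infinity. Since $2\nu\ge1$, it lies in $L^2(\mathbb R)$. Split it into positive and negative frequency parts $L_+$ and $L_-=\overline{L_+}$, and set

$$a_0=e^{-L_-},\qquad b_0=e^{L_+}.$$

Then $|a_0|^2=1/\beta(A)\ge\mu$. For $t>0$ it follows that $t^{-\nu}|a_0|=A$, and hence

$$B_t(a_0)=b_0,\qquad\text{where }B_t(a)=t^\nu B(t^{-\nu}a).\tag{S4}$$

The maps $B_t$ are Lipschitz uniformly in $t$.

The functions $L_\pm$ lie in the Hardy spaces $H^2$ of opposite half-planes. Their real parts are bounded there, being Poisson integrals of $L/2$. Since $|e^z-1|\le C|z|$ when $\operatorname{Re}z$ is bounded, $a_0-1$ and $b_0-1$ also lie in these Hardy spaces. Thus $a_0-1$ has only negative frequencies and $b_0-1$ only positive ones. Their Fourier transforms are real, because $L_\pm(-t)=\overline{L_\pm(t)}$.

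Given $\varepsilon>0$, we can therefore approximate them by envelopes $a_1$ and $b_1$, with $\hat a_1$ supported in $(-\infty,0)$ and $\hat b_1$ in $(0,\infty)$. Choose these envelopes, and a smooth cutoff $\chi_0$ that vanishes near 0 and equals 1 on $[1,\infty)$, so that

$$\|\chi_0(1+a_1)-a_0\|+\|\chi_0(1+b_1)-b_0\|+\|(1-\chi_0)(1+|a_1|+|b_1|)\|\le\varepsilon\tag{S5}$$

in $L^2(0,\infty)$. With $t=\rho/\ell$, define

$$a(t)=\chi_0(t)\chi(\ell t)[g_+(R\ell t)+a_1(t)],\qquad b(t)=\chi_0(t)\chi(\ell t)[g_+(R\ell t)+b_1(t)].$$

Let $y$ be $\ell^\nu$ times the remainder $r_2$ of $W_{1/R}[g_+]$, so that $\|y\|_\infty\le C\ell^\nu/R$. The required function is

$$U=m(Z)+\operatorname{Re}Ze^{i\vartheta}+y,\qquad Z=t^{-\nu}a(t).$$

*The defect of $U$.* Write $X\approx X'$ if $\limsup_{R\to\infty}\limsup_{K\to\infty}\ell^{-d/2}\|X-X'\|_2\le C\varepsilon$, with $C$ independent of $\varepsilon$. Constants written $C_\varepsilon$ may depend on the choices in (S5), but not on $R$ or $K$. For functions supported in $\rho\le2$, polar coordinates give

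$$\|t^{-\nu}g(t)\|_2^2=c_d\,\ell^d\int_0^\infty|g|^2dt,\tag{S6}$$

where $c_d>0$ depends only on $d$. Four estimates are needed.

First, (S3) gives

$$\operatorname{Re}Ze^{i\vartheta}+y\approx v+\ell^\nu W_\ell[a_1],\qquad t^{-\nu}\operatorname{Re}be^{i\vartheta}+y\approx v+\ell^\nu W_\ell[b_1].\tag{S7}$$

Indeed, removing $\chi_0$ costs $C\varepsilon\ell^{d/2}$ by (S5). The remainders $r_1$ cost $C_\varepsilon\ell^\nu K^{-1/2}=C_\varepsilon\ell^{d/2}R^{-1/2}$. The remainders $r_2$ at scale $\ell$ cost $C_\varepsilon\ell^{\nu+1}=o(\ell^{d/2})$.

Second, $\psi(U)\approx\psi(U-y)+y$. Since $|\psi'(x)-1|\le C|x|$, the difference is at most $C|y|(|Z|+|y|)$. By (S6), $\|Z\|_2\le C_\varepsilon\ell^\nu$. So the difference has norm at most $C_\varepsilon\ell^{2\nu}/R$, and $2\nu\ge d/2$. The same bounds give $\|U\|_2\le1$ for large $K$.

Third, $B(Z)\approx t^{-\nu}b$. The estimate $\beta(A)=1+O(A^2)$ gives the square-integrable majorant

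$$|B_t(a)-b|\le C_\varepsilon\min(1,t^{-2\nu})+|a_1-b_1|.$$

As $K\to\infty$, the difference $B_t(a)-b$ therefore converges in $L^2(0,\infty)$ to $B_t(\chi_0(1+a_1))-\chi_0(1+b_1)$. This limit has norm at most $C\varepsilon$ by (S4) and (S5).

Fourth, the offset and the higher harmonics stay on the correct sides of the cutoff. For $j\le2$ we have $|\partial_\rho^jZ|\le C_\varepsilon\rho^{-j}t^{-\nu}$, and $Z$ vanishes near $t=0$. By (10),

$$|\partial_\rho^jm(Z)|+p^2|\partial_\rho^jN_p(Z)|\le C_\varepsilon\rho^{-j}t^{-2\nu}.$$

For $j=1,2$, the right side has norm at most $C_\varepsilon\ell^{d/2-j}$ on the support of $Z$. It follows that

$$\|(1-S_{K-1/2})m(Z)\|_2\le CK^{-1}\|\partial_\rho m(Z)\|_2\le C_\varepsilon\ell^{d/2}/R.$$

For the harmonics, regard $N_p=N_p(Z)$ as a radial function and use

$$(\nabla^2+p^2K^2)(N_pe^{ip\vartheta})=e^{ip\vartheta}\big[\nabla^2N_p+2ipK(\partial_\rho+\nu/\rho)N_p\big].$$

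When $|p|\ge2$ and $|k|\le K+1/2$, the symbol $p^2K^2-|k|^2$ is at least $p^2K^2/2$. Hence $\|S_{K+1/2}(N_pe^{ip\vartheta})\|_2\le C_\varepsilon p^{-2}\ell^{d/2}/R$, which is summable in $p$.

The first three estimates and (9) give

$$U-f_{K,R}\approx m(Z)+\ell^\nu W_\ell[a_1]-\ell^\nu W_{1/R}[g_-],$$

$$\psi(U)\approx v+\ell^\nu W_\ell[b_1]+\sum_{|p|\ge2}N_p(Z)e^{ip\vartheta}.$$

For large $K$, the two polynomials in the first line have frequencies below $K-1/2$. The two in the second line have frequencies above $K+1/2$. The fourth estimate controls the remaining terms. This proves the first inequality in (12), after renaming $\varepsilon$.

*The size of $U$.* Since $d\ge2$, we can fix $t_0>0$ with $M^2t_0^d\le\mu t_0/8$. On the ball $t\le t_0$, the constant function $M$ has norm at most $(c_d\ell^d\mu t_0/8)^{1/2}$. On the other hand,

$$(U-y)^2=m(Z)^2+\tfrac12|Z|^2+2m(Z)\operatorname{Re}Ze^{i\vartheta}+\tfrac12\operatorname{Re}Z^2e^{2i\vartheta}.$$

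Because $\vartheta=Rt-\pi\nu/2$, integration by parts shows that the last two terms contribute at most $C_\varepsilon\ell^d/R$ on the ball. Now use (S5), (S6), the bound $|a_0|^2\ge\mu$, and $\|y\|_\infty\to0$. In the same order of limits as before,

$$\|(|U|-M)_+\|_2\ge(c_d\ell^d)^{1/2}\left[\sqrt{\mu t_0/2}-\sqrt{\mu t_0/8}-\varepsilon-o(1)\right].$$

For small $\varepsilon$ this is the second inequality in (12), with $c_M$ independent of $\varepsilon$. Lemma 3 follows. ∎

*The $L^4$ bound in Eq. (13).* We use two published results.

1. For $d\ge2$ and $\lambda>(d-2)/4$, the Bochner–Riesz multipliers $(1-|k|^2/t)_+^\lambda$ are bounded on $L^4(\mathbb T^d)$, uniformly in $t>0$. This is the Carleson–Sjölin theorem for $d=2$ [15] and the consequence of the Stein–Tomas restriction theorem for $d\ge3$ [14], transferred to the torus [16].
2. For $d\ge3$, a function with frequencies in $K\le|k|\le K+1$ satisfies $\|g\|_4\le CK^{(d-2)/4}\|g\|_2$ [17].

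Let $\Xi$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Weyl fractional differentiation of $\Xi'$ gives

$$\Xi(x)=\int(t-x)_+^\lambda\,\Xi_\lambda(t)\,dt,$$

where $\Xi_\lambda$ is supported in $(-\infty,1]$ and is $O((1+|t|)^{-1-\lambda})$. Put $Q=\lfloor K^2\rfloor$ and let $1\le w\le Q$. After a change of variables,

$$\Xi\Big(\frac{|k|^2-Q}w\Big)=\int_0^{2Q}\Big(1-\frac{|k|^2}t\Big)_+^\lambda\Big(\frac tw\Big)^\lambda\,\Xi_\lambda\Big(\frac{t-Q}w\Big)\frac{dt}w.$$

By the first result, this multiplier has $L^4$ norm $O((Q/w)^\lambda)$.

For $d=2$, take $w=1$. The multiplier is then exactly $S_K$, and $\lambda$ can be arbitrarily small. For $d\ge3$, take $w=K$. The difference from $S_K$ is a bounded multiplier supported in $K\le|k|\le K+1$, which the second result controls. Taking $\lambda$ close to $(d-2)/4$ proves the bound. ∎
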